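# THE COST OF THE GATE CONDITION FOR FINITE FAMILIES OF MULTIVALUED MAPPINGS IN HADAMARD SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms based on the gate condition move towards gates in the values of a multi-valued mapping, although the condition supplies gates only at fixed points. We study what can be computed from the condition alone. Consider $k\ge1$ quasi-nonexpansive mappings with known keys and finitely many convex functions on a Hadamard space, with a common solution within distance $R$ of a given point. For fixed $k$, the optimal number of evaluations with which a deterministic method reaches residual $\varepsilon$ is of exact order
$$(R/\varepsilon)^{k+4}\log^{k-1}(R/\varepsilon),$$
in the worst case over all spaces and all positions of the keys. Under the endpoint condition, $4(R/\varepsilon)^2+1$ evaluations suffice for every $k$. For demiclosed mappings, our optimal method also gives strong convergence to the nearest solution. In contrast, for $\rho$-strictly pseudononspreading mappings with $\rho$ close to $1$ and possibly nonconvex values, the gate condition permits no dimension-free bound, and in a nonseparable Hilbert space no deterministic method converges for all such mappings.

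2020 *Mathematics Subject Classification.* 47H04, 47H09, 47J25, 68Q17.

*Key words and phrases.* Gate condition, multi-valued mapping, Hadamard space, oracle complexity, lower bound.

## 1. Introduction

Let $(X,d)$ be a Hadamard space and let $CB(X)$ be the family of its nonempty closed bounded subsets, with the Hausdorff metric $\mathcal H$. For $G:X\to CB(X)$, write $F(G)=\{p:p\in Gp\}$. The *endpoint condition* requires $Gp=\{p\}$ for all $p\in F(G)$. A point $g\in U$ is the *gate* of $a\in X$ in $U\subseteq X$ if
$$d(a,z)=d(a,g)+d(g,z)\quad\text{for all } z\in U.$$
The mapping $G$ satisfies the *gate condition*, with *key* $a$, if every $p\in F(G)$ is the gate of $a$ in $Gp$.

**Definition 1.1.** A mapping $G:X\to CB(X)$ is

1. *$\theta$-demicontractive* if $F(G)\neq\emptyset$ and, for all $x\in X$ and $p\in F(G)$,
$$\mathcal H^2(Gx,Gp)\le d^2(x,p)+\theta\operatorname{dist}^2(x,Gx);$$
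2. *quasi-nonexpansive* if it is $0$-demicontractive;
3. *$\rho$-strictly pseudononspreading*, where $0\le\rho<1$, if for all $x,y\in X$,
$$\begin{aligned}(2-\rho)\mathcal H^2(Gx,Gy)\le{}&\rho\big[d^2(x,y)+\operatorname{dist}^2(x,Gx)+\operatorname{dist}^2(y,Gy)\big]\\&+(1-\rho)\big[\operatorname{dist}^2(y,Gx)+\operatorname{dist}^2(x,Gy)\big].\end{aligned}$$

In 2009, Shahzad and Zegeye [15] approximated fixed points of quasi-nonexpansive mappings under the endpoint condition. In 2012, Samanmit and Panyanak [14] introduced the gate condition as a substitute for it in $\mathbb R$-trees. In 2015, Phuengrattana [13] applied it to two strictly pseudononspreading mappings, again in $\mathbb R$-trees.

In 2022, Abass, Cholamjiak, Izuchukwu, Jolaoso and Narain [1] passed to Hadamard spaces and to finite families in which each mapping has its own key. Given $G_1,\dots,G_k:X\to CB(X)$ and proper convex lower semicontinuous functions $f_1,\dots,f_m$, they seek a point of
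$$\Omega=\bigcap_{i=1}^kF(G_i)\cap\bigcap_{j=1}^m\operatorname{argmin}f_j .$$
Let $J_j$ be the resolvent of $f_j$ with a fixed parameter $\lambda>0$. Their scheme then reads
$$\begin{cases}y_n^{(0)}=J_1\circ\dots\circ J_m\big(\gamma_nu\oplus(1-\gamma_n)x_n\big),\\ y_n^{(i)}=(1-\beta_n^{(i)})y_n^{(i-1)}\oplus\beta_n^{(i)}v_n^{(i)},\quad 1\le i\le k,\\ x_{n+1}=y_n^{(k)},\end{cases}\tag{1.1}$$
where $v_n^{(i)}$ is the gate of the key $a_i$ in $G_iy_n^{(i-1)}$. Under conditions on the weights, they state strong convergence to the point $P_\Omega u$ of $\Omega$ nearest to $u$, for strictly pseudononspreading mappings [1, Theorem 3.2] and for quasi-nonexpansive mappings [1, Corollary 3.3].

The scheme (1.1) needs gates in values at points that are not fixed. In a complete $\mathbb R$-tree, every nonempty closed convex set has them. In a Hilbert space, a point $a\notin U$ can have a gate in $U$ only if $U$ lies on a ray issuing from $a$. Outside trees, therefore, the existence of $v_n^{(i)}$ is a strong additional hypothesis. We ask whether some other method can do without it, and at what cost.

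To make this precise, put
$$\operatorname{Res}(x)=\max\Big\{\max_i\operatorname{dist}(x,G_ix),\ \max_jd(x,J_jx)\Big\}.$$
An *evaluation* at $x$ returns all the sets $G_ix$ and all the points $J_jx$. A *deterministic method* knows $X$, the keys, a point $u$ and numbers $R\ge\varepsilon>0$. It chooses each point of evaluation as an arbitrary function of these data and the earlier answers. Only evaluations are counted.

For $\nu\ge1$, let $N_k(\nu)$ be the least $N$ with the following property. For all such data with $R/\varepsilon=\nu$, there is a deterministic method which evaluates at a point with $\operatorname{Res}(x)\le\varepsilon$ within $N$ steps, whenever the $G_i$ are quasi-nonexpansive with the given keys and $\operatorname{dist}(u,\Omega)\le R$.

For one single-valued nonexpansive mapping of a Hilbert space, the corresponding number has order $\nu$, by results of Lieder [9] and of Park and Ryu [12]. See [3, 6] for recent extensions and [16] for the complexity of set-valued contractions. We know of no earlier complexity bound under the gate condition. Our results are as follows.

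- For each $k\ge1$, the number $N_k(\nu)$ has exact order $\nu^{k+4}\log^{k-1}\nu$ as $\nu\to\infty$ (Corollary 3.7). If the fixed points are endpoints, or all the gates in question exist, then $4\nu^2+1$ evaluations suffice (Remark 3.4). The lower bound uses Euclidean spaces and convex polytopes as values. The dimension and the distance to the keys grow with $\nu$.
- For demiclosed quasi-nonexpansive mappings with $\Omega\ne\emptyset$, known keys suffice to compute a sequence converging strongly to $P_\Omega u$ in every Hadamard space (Corollary 3.8).
- Neither positive result extends to $\theta$-demicontractive mappings for any $\theta>0$, even with convex values. Neither extends to $\rho$-strictly pseudononspreading mappings into $CB(X)$ when $262/263\le\rho<1$ (Theorem 4.2 and Remark 4.3). For these $\rho$, no rule for replacing a missing gate in (1.1) gives the conclusion of [1, Theorem 3.2] in all Hadamard spaces.

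## 2. Preliminaries

We refer to [2, 4] for Hadamard spaces, that is, complete CAT(0) spaces. The geodesic segment from $x$ to $y$ is $[x,y]$, and $(1-t)x\oplus ty$ is its point at distance $t\,d(x,y)$ from $x$. Distances between points of a geodesic triangle are at most the corresponding distances in its Euclidean comparison triangle. In particular,
$$d^2((1-t)x\oplus ty,z)\le(1-t)d^2(x,z)+t\,d^2(y,z)-t(1-t)d^2(x,y).\tag{2.1}$$
Geodesics are unique, so the gate of $a$ in $U$ lies on $[a,z]$ for every $z\in U$.

For a bounded sequence $\{x_n\}$, the function $\varphi(y)=\limsup_nd^2(x_n,y)$ has a unique minimizer $x^*$, the asymptotic center. Applying (2.1) on $[x^*,y]$ and letting $t\to0$ gives
$$\varphi(y)\ge\varphi(x^*)+d^2(x^*,y).\tag{2.2}$$
The sequence *$\Delta$-converges* to $x^*$ if all its subsequences have asymptotic center $x^*$. We call $G$ *demiclosed* if $x^*\in F(G)$ whenever $\{x_n\}$ $\Delta$-converges to $x^*$ and $\operatorname{dist}(x_n,Gx_n)\to0$.

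**Lemma 2.1** ([2, 7]). *The metric projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive. If $f$ is proper, convex and lower semicontinuous, its resolvent*
$$Jx=\operatorname{argmin}_y\Big[f(y)+\frac1{2\lambda}d^2(y,x)\Big]$$
*is nonexpansive, and $F(J)=\operatorname{argmin}f$.*

**Lemma 2.2** ([2, 8]). *Every bounded sequence in $X$ has a $\Delta$-convergent subsequence, and every single-valued nonexpansive mapping of $X$ is demiclosed.*

For $a,v\in X$ and $r\ge0$, let $\pi^a_rv$ be the point of $[a,v]$ at distance $\min\{r,d(a,v)\}$ from $a$.

## 3. Main results

If $p$ is the gate of $a$ in $Gp$ and $r=d(a,p)$, then $\pi_r^a$ collapses $Gp$ to $\{p\}$. Our method searches for this unknown radius, for all the keys at once. We first study the effect of a wrong radius.

**Lemma 3.1.** *Let $a,z,v\in X$, $p\in[a,z]$ and $h=d(a,p)$.*

1. *If $0\le r\le h$, then $d^2(\pi_r^av,p)\le d^2(v,z)+(h-r)^2$.*
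2. *If $d(a,v)\le h$, then $d^2(v,p)+d^2(p,z)\le d^2(v,z)$.*

*Proof.* Put $\alpha=d(a,v)$, $\beta=d(a,z)\ge h$ and $s=\min\{r,\alpha\}$. Let $\phi$ be the angle at $a$ in the comparison triangle for $a,v,z$, with $\phi=0$ if $\alpha\beta=0$. With $\omega=2(1-\cos\phi)$ we have
$$d^2(v,z)=(\beta-\alpha)^2+\alpha\beta\omega,\qquad d^2(\pi_r^av,p)\le(h-s)^2+sh\omega,$$
and $sh\le\alpha\beta$. In (1), either $h-s=h-r$, or $s=\alpha$ and $0\le h-s\le\beta-\alpha$. For (2), take $r=h$ and use $(h-\alpha)^2+(\beta-h)^2\le(\beta-\alpha)^2$. □

**Lemma 3.2.** *Let $G$ be quasi-nonexpansive with key $a$. Let $p\in F(G)$, $h=d(a,p)$, $x\in X$ and $r\ge0$.*

1. *If $r\le h$, then $d^2(\pi_r^av,p)\le d^2(x,p)+(h-r)^2$ for every $v\in Gx$.*
2. *Let $0<\eta\le\varepsilon/4$. If $\operatorname{dist}(x,Gx)>\varepsilon$ and $d(x,\pi_r^av)\le2\eta$ for every $v\in Gx$, then*
$$h\ge r+\frac\varepsilon4-\frac{4\eta\,d(x,p)}\varepsilon .$$

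*Proof.* Put $D=d(x,p)$. For (1), take the infimum over $z\in Gp$ in Lemma 3.1(1) and use $\operatorname{dist}(v,Gp)\le D$.

For (2), let $v\in Gx$, $y=\pi_r^av$ and $l=d(y,v)$. Then $l\ge\varepsilon-2\eta\ge\varepsilon/2$, so $d(a,y)=r$ and $d(a,v)=r+l$. Inequality (2.1) on $[a,v]$ gives
$$r\,d^2(v,p)\ge(r+l)d^2(y,p)-lh^2+rl(r+l).$$
Since $d(y,p)\ge|r-h|$, for $r>0$ we obtain
$$d^2(v,p)\ge d^2(y,p)+l(l+2r-2h).\tag{3.1}$$
For $r=0$, (3.1) is the inequality $d(v,p)\ge|l-h|$. Also $d^2(y,p)\ge D^2-4\eta D$, because $d(x,y)\le2\eta$.

Suppose that $\sigma=r+\varepsilon/4-h$ exceeds $4\eta D/\varepsilon$. Then $l(l+2r-2h)\ge\varepsilon\sigma$ for every $v\in Gx$. Hence
$$\operatorname{dist}^2(p,Gx)\ge D^2-4\eta D+\varepsilon\sigma>D^2.$$
This contradicts $p\in Gp$ and $\mathcal H(Gx,Gp)\le D$. □

**Lemma 3.3.** *If $G$ is quasi-nonexpansive and has a key $a$, then $F(G)$ is closed and convex.*

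*Proof.* Closedness follows from $\operatorname{dist}(x,Gx)\le2d(x,p)$ for $p\in F(G)$. Let $p,q\in F(G)$ with $d(a,p)\le d(a,q)$, and let $x\in[p,q]$. Choose $v_n\in Gx$ and $z_n\in Gq$ with
$$d(v_n,p)\le d(x,p)+1/n,\qquad d(v_n,z_n)\le d(x,q)+1/n.$$
By Lemma 3.1(2),
$$d^2(p,q)+d^2(q,z_n)\le d^2(p,z_n)\le(d(p,q)+2/n)^2.$$
Thus $z_n\to q$, and $\limsup_nd(v_n,q)\le d(x,q)$. Now (2.1) on $[p,q]$ gives $v_n\to x$, so $x\in Gx$. □

Consequently $\Omega$ is closed and convex for such mappings, and $P_\Omega u$ exists when $\Omega\ne\emptyset$.

**Remark 3.4.** In the setting of Lemma 3.2, suppose that $a$ has a gate $v$ in $Gx$. Lemma 3.1(2), with the roles of $v$ and $p$ exchanged if necessary, gives
$$d(v,p)\le\mathcal H(Gx,Gp)\le d(x,p).$$
The first inequality is a pointwise form of Markin's lemma [10]. If instead $Gp=\{p\}$, it holds for every $v\in Gx$.

Suppose that one of these alternatives holds for each $G_i$ and each $x$. Whenever $\operatorname{Res}(x)>\varepsilon$, we then know a point $v$ with $d(x,v)>\varepsilon$ and $d(v,p)\le d(x,p)$, where $p=P_\Omega u$. By (2.1), moving to the midpoint of $[x,v]$ lowers $d^2(x,p)$ by more than $\varepsilon^2/4$. This standard Fejér argument shows that $4(R/\varepsilon)^2+1$ evaluations suffice.

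We now describe a method that needs neither alternative. Put $\nu=R/\varepsilon\ge1$ and let $C$ be the closed ball with center $u$ and radius $R$. A *box of level* $s\in\{0,1,\dots\}^k$ is a set
$$Q=\prod_{i=1}^k[r_i,r_i+\eta_i],\qquad r_i\ge0,\quad\eta_i=2^{-s_i}\varepsilon/4.$$

**Test of $Q$.** Put $\eta=\min_i\eta_i$ and $x=u$. Repeat the following at most $\lfloor2R^2/\eta^2\rfloor+1$ times: evaluate at $x$, and apply the first applicable rule.

- (a) If $\operatorname{Res}(x)\le\varepsilon$, output $x$ and stop the whole computation.
- (b) If some $y=J_jx$ has $d(x,y)>\varepsilon$, or some $y=\pi_{r_i}^{a_i}v$ with $v\in G_ix$ has $d(x,y)>2\eta_i$, replace $x$ by $P_C(\frac12x\oplus\frac12y)$.
- (c) Otherwise, end the test and *report* an index $i$ with $\operatorname{dist}(x,G_ix)>\varepsilon$.

If every repetition uses (b), the test *rejects* $Q$. All choices are made by fixed rules.

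**Algorithm A.** For each $i$, put $\ell_i=0$ and lay out $\lceil8\nu\rceil$ consecutive intervals of length $\varepsilon/4$, starting at $\max\{0,d(a_i,u)-R\}$. Their products form the initial list of boxes. While the list is nonempty, remove a box with least $s_1+\dots+s_k$ and test it. If the test reports $i$, then

1. replace $\ell_i$ by $\max\{\ell_i,\ r_i+\varepsilon/4-8\nu\eta_i\}$;
2. bisect the box in coordinate $i$ and add both halves to the list;
3. delete every listed box whose $i$th side has right endpoint less than $\ell_i$.

**Theorem 3.5.** *Let $X$ be a Hadamard space, let $G_1,\dots,G_k:X\to CB(X)$ be quasi-nonexpansive with keys $a_1,\dots,a_k$, and let $f_1,\dots,f_m$ be proper, convex and lower semicontinuous. Algorithm A stops after at most*
$$15000\,k\,19^k\,\nu^{k+4}\big(\log_2(36\nu)\big)^{k-1}$$
*evaluations. If $\operatorname{dist}(u,\Omega)\le R$, it outputs a point $x$ with $\operatorname{Res}(x)\le\varepsilon$ and $d(u,x)\le R$.*

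*Proof.* We first count evaluations, without assuming that $\operatorname{dist}(u,\Omega)\le R$. If a box with $2^{s_i}>9\nu$ reports $i$, then $(8\nu+1)\eta_i<\varepsilon/4$, and both halves are deleted at once. So every tested box has $s_i\le S:=\lfloor\log_2(18\nu)\rfloor$ for all $i$.

Fix a level $s$, and consider the moment when the first box of this level is selected. No listed box has a smaller level sum, so no box of level $s$ is created later. The $i$th sides of the listed boxes of level $s$ belong to one grid of mesh $\eta_i$.

If $s_i=0$, there are at most $\lceil8\nu\rceil\le19\nu$ such sides. If $s_i\ge1$, each such box descends from a box with $i$th side $[r',r'+2\eta_i]$ that reported $i$. As $\ell_i$ never decreases,
$$\ell_i\ge r'-16\nu\eta_i\ge r_i-(16\nu+1)\eta_i .$$
The box has not been deleted, so also $r_i\ge\ell_i-\eta_i$. This leaves at most $16\nu+3\le19\nu$ values of $r_i$. Listed boxes have disjoint interiors, so at most $(19\nu)^k$ boxes of level $s$ are ever tested.

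Each of these tests uses at most $33\nu^2\,4^{\max_is_i}$ evaluations, and
$$\sum_{s\in\{0,\dots,S\}^k}4^{\max_is_i}\le k(S+1)^{k-1}\cdot\tfrac43\,4^S\le432\,k\,\nu^2\big(\log_2(36\nu)\big)^{k-1}.$$
Since $33\cdot432<15000$, the bound follows.

Now let $p\in\Omega\cap C$ and $h=(d(a_1,p),\dots,d(a_k,p))$. Some initial box contains $h$. Every evaluated point lies in $C$, and hence within $2R$ of $p$. By Lemma 3.2(2), every update preserves $\ell_i\le h_i$. Thus a box containing $h$ is never deleted.

Nor is such a box rejected. Indeed, if (b) uses $y=\pi_{r_i}^{a_i}v$, then Lemma 3.2(1), (2.1) and Lemma 2.1 show that the new point $x'$ satisfies
$$d^2(x',p)\le d^2(x,p)+\tfrac12\eta_i^2-\tfrac14d^2(x,y)\le d^2(x,p)-\tfrac12\eta^2.$$
If (b) uses a resolvent, the decrease is at least $\varepsilon^2/4\ge\eta^2/2$. So (b) can be used at most $2R^2/\eta^2$ times in this test.

Hence, after every test that produces no output, the list still has a box containing $h$. Since the algorithm stops, it stops by (a). □

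We next show that no deterministic method does better. The proof uses the resisting oracle technique of Nemirovsky and Yudin [11], in which the mappings are chosen after the answers have been given. Our answers force the method to examine about $\varepsilon^{-k}\log^{k-1}(1/\varepsilon)$ candidate locations separately, at a cost of about $\varepsilon^{-4}$ each.

**Theorem 3.6.** *Let $k\ge1$ and $R_0=\sqrt{2k+3}$. There are $c_k,\varepsilon_k>0$ such that, for each $0<\varepsilon\le\varepsilon_k$, there are a Euclidean space $X$, points $a_1,\dots,a_k\in X$ and an integer*
$$N\ge c_k\,\varepsilon^{-(k+4)}\log^{k-1}(1/\varepsilon)$$
*with the following property. For every deterministic method there are demiclosed quasi-nonexpansive mappings $G_1,\dots,G_k$ on $X$, whose values are convex polytopes, such that*

1. *$a_i$ is a key of $G_i$, and $F(G_1)=\dots=F(G_k)=\{p\}$ with $\|p\|\le R_0$;*
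2. *each of the first $N$ evaluated points $x$ satisfies $\max_i\operatorname{dist}(x,G_ix)\ge\varepsilon$.*

*Here all the functions $f_j$ are zero.*

*Proof.* **Step 1: the space and the keys.** Put
$$B=2R_0+2,\quad L=B+1,\quad K=36kB,\quad\varepsilon_k=\frac1{6K},\quad\delta=60\varepsilon^2.$$
Among the numbers $\varepsilon(1+13K\varepsilon)^j$, $j=0,1,\dots$, let $\Lambda_1$ consist of those in $[\varepsilon,2\varepsilon]$. For $i\ge2$, let $\Lambda_i$ consist of those in $[\varepsilon,1]$. We call the elements of $\Lambda=\prod_i\Lambda_i$ *cells*. We have
$$|\Lambda|\ge\frac{\log2\cdot\log^{k-1}(1/\varepsilon)}{(13K\varepsilon)^k},$$
so $N=\lfloor|\Lambda|/\delta^2\rfloor$ has the required size. Put $\zeta=\min\{\varepsilon^2,N^{-1/2}\}$ and fix an integer $M>NB^2/\varepsilon^4$.

Let $X$ be the orthogonal sum of a $2N$-dimensional space $E$ and a space with orthonormal basis
$$b_i\ \ (1\le i\le k),\qquad e_{i,t}\ \ (1\le i\le k,\ t\in\Lambda_i),\qquad g_1,\dots,g_M.$$
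The keys are $a_i=-Ab_i$, where $A=4BLR_0/\zeta^2$.

If $\langle\cdot,b_i\rangle$ has a constant value $h\le L$ on a set $Y$, define the column
$$\operatorname{Col}_i(Y)=Y+[0,L-h]\,b_i.$$
For columns over single points,
$$\mathcal H(\operatorname{Col}_i(y),\operatorname{Col}_i(y'))=\|y-y'\|.\tag{3.2}$$

**Step 2: the answers.** We may assume that the method evaluates at $N$ distinct points $x_1,\dots,x_N$. When it asks for $x=x_n$, choose a unit vector $y_n\in E$ orthogonal to $x_n,y_1,\dots,y_{n-1}$. We return the following sets $U_1,\dots,U_k$.

If $\|x\|>B$, choose $\sigma\in\{-1,1\}$ with $\sigma\langle x,g_1\rangle\le0$, and put $U_j=\operatorname{Col}_j(\sigma g_1)$ for all $j$. Then $\operatorname{dist}(x,U_j)\ge1$.

Let $\|x\|\le B$. Put $h_i=\langle x,b_i\rangle$ and $\eta_i=3\varepsilon\max\{h_i,\varepsilon\}$, so that
$$3\varepsilon^2\le\eta_i\le3B\varepsilon\le\frac1{72k}.\tag{3.3}$$
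Call $t\in\Lambda_i$ *close* if $|t-h_i|\le K\eta_i$. Since $t\ge\varepsilon$ and $3K\varepsilon\le1/2$, a close $t$ satisfies $t\ge\frac12\max\{h_i,\varepsilon\}$. Any larger element of $\Lambda_i$ exceeds it by at least $13K\varepsilon t>2K\eta_i$. Hence $\Lambda_i$ has at most one close element, which we denote by $t_i$. Call $i$ *matched* if $t_i$ exists and
$$\langle x,e_{i,t_i}\rangle>1-\frac1{2k}.$$
We select an *active index* $i$, write $\eta=\eta_i$, and define a vector $v$.

CASE A: some index is not matched. Let $i$ be the first such index. Put $v=4k\eta^2e_{i,t_i}$ if $t_i$ exists, and $v=0$ otherwise.

CASE B: all indices are matched. Let $i=1$, put
$$v=\eta y_n-5\eta^2\sum_{j=1}^ke_{j,t_j},$$
and *charge* the evaluation to the cell $(t_1,\dots,t_k)$. Here $\max\{h_1,\varepsilon\}\le2t_1\le4\varepsilon$, so $5\eta\le\delta$.

In both cases, let
$$\Gamma_n=\{g_l:|\langle x,g_l\rangle|\le\varepsilon^2\},\qquad W=\eta\operatorname{conv}\Gamma_n .$$
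The set $\Gamma_n$ omits at most $B^2/\varepsilon^4$ of the vectors $g_l$, so it is nonempty. Return
$$U_i=\operatorname{Col}_i(x+\varepsilon b_i+v+W),\qquad U_j=\operatorname{Col}_j(x+\zeta y_n)\quad(j\ne i).$$
Then $\operatorname{dist}(x,U_i)\ge\varepsilon$, and $\operatorname{dist}(x,U_j)=\zeta$ for $j\ne i$.

**Step 3: the solution.** After $N$ evaluations, some cell $(\xi_1,\dots,\xi_k)$ has been charged at most $N/|\Lambda|\le\delta^{-2}$ times. Put $\alpha_n=\delta$ if the $n$th evaluation was charged to this cell, and $\alpha_n=\zeta$ otherwise. By the choice of $M$, some $g\in\{g_1,\dots,g_M\}$ belongs to $\Gamma_n$ for every $n$ with $\|x_n\|\le B$. Define
$$p=\sum_{j=1}^k(\xi_jb_j+e_{j,\xi_j})+\sum_{n=1}^N\alpha_ny_n+g.$$
Then $\|p\|^2\le2k+2+1=R_0^2$ and $\langle p-x_n,y_n\rangle=\alpha_n\ge\zeta$. Also $p$ differs from every $x_n$, since $\|p\|\le B$ and $\langle p,g\rangle=1$.

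**Step 4: consistency of the answers.** We claim that, for $x=x_n$ with $\|x\|\le B$ and for all $j$,
$$\mathcal H^2(U_j,\operatorname{Col}_j(p))\le\|x-p\|^2-\zeta^2.\tag{3.4}$$
If $j$ is not active, (3.2) shows that the left side equals $\|x-p\|^2+\zeta^2-2\zeta\alpha_n$, and (3.4) follows.

For the active index $i$, write $p-x=q+sb_i$ with $q\perp b_i$ and $s=\xi_i-h_i$. Put
$$D=\|v\|^2-2\langle v,p-x\rangle .$$
Each $w\in W$ satisfies $w\perp v$, $\|w\|\le\eta$ and $2|\langle w,x\rangle|\le2\eta\varepsilon^2\le\eta^2$. Therefore
$$\|q-v-w\|^2\le\|q\|^2+D+2\eta^2-2\langle w,p\rangle .$$
To bound the distance from a point of $U_i$ to $\operatorname{Col}_i(p)$, use $\langle w,p\rangle\ge0$. For the opposite direction, take $w=\eta g$, for which $\langle w,p\rangle=\eta$. The $b_i$-coordinates of the two columns fill $[h_i+\varepsilon,L]$ and $[\xi_i,L]$. We obtain
$$\mathcal H^2(U_i,\operatorname{Col}_i(p))-\|x-p\|^2\le D+2\eta^2+\Psi,\tag{3.5}$$
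where, with $t_+=\max\{t,0\}$,
$$\Psi=\max\big\{(s-\varepsilon)_+^2-s^2,\ \ (\varepsilon-s)_+^2-s^2-2\eta\big\}.$$

Since $-s\le h_i$, we have $(\varepsilon-s)_+^2-s^2\le\varepsilon^2+2\varepsilon h_i\le\eta$. So the second entry of $\Psi$ is at most $-\eta\le-12k\eta^2$. The first entry is at most $-\min\{s^2,\varepsilon|s|\}$. If $\xi_i$ is not close, then $|s|>K\eta$, and by (3.3) this minimum is at least $K\eta^2/(3B)=12k\eta^2$. Thus
$$\Psi\le0\ \text{ always},\qquad\Psi\le-12k\eta^2\ \text{ if $\xi_i$ is not close}.\tag{3.6}$$

In Case A we have $\|v\|\le\eta$. If $\xi_i$ is close, then $\xi_i=t_i$ and $\langle p-x,e_{i,t_i}\rangle\ge1/(2k)$, so $D\le\eta^2-4\eta^2=-3\eta^2$. If $\xi_i$ is not close, then either $v=0$ or $\langle p-x,e_{i,t_i}\rangle\ge-1$, so $D\le9k\eta^2$.

In Case B we have $\|v\|^2=\eta^2+25k\eta^4\le2\eta^2$ and $\sum_j\langle x,e_{j,t_j}\rangle>k-\frac12$. Hence
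$$D\le2\eta^2-2\eta\alpha_n+10\eta^2\Big(|\{j:\xi_j=t_j\}|-k+\tfrac12\Big).$$
If $\xi_j\ne t_j$ for some $j$, this gives $D\le2\eta^2-5\eta^2=-3\eta^2$. Otherwise $\alpha_n=\delta\ge5\eta$, and $D\le2\eta^2-10\eta^2+5\eta^2=-3\eta^2$.

By (3.6), the right side of (3.5) is at most $-\eta^2\le-\zeta^2$ in every case. This proves (3.4). As $\|x-p\|\le2B$, it follows that
$$\mathcal H(U_j,\operatorname{Col}_j(p))\le\|x-p\|-\frac{\zeta^2}{4B}.\tag{3.7}$$
Inequality (3.7) also holds when $\|x\|>B$. In that case its left side is at most $R_0+1$ by (3.2), while $\|x-p\|>R_0+2$.

**Step 5: the mappings.** Let
$$V_j=\Big[p,\ p+\frac{L-\xi_j}A(p-a_j)\Big].$$
Then $p$ is the gate of $a_j$ in $V_j$, and
$$\mathcal H(V_j,\operatorname{Col}_j(p))\le\frac{LR_0}A=\frac{\zeta^2}{4B}.\tag{3.8}$$
At each $x_n$, define $G_jx_n$ to be the answer given in Step 2. Fix $g'\in\{g_1,\dots,g_M\}\setminus\{g\}$. At every other point $x$, choose $\sigma\in\{-1,1\}$ with $\sigma\langle x,g'\rangle\le0$ and put
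$$G_jx=V_j+\tfrac12\sigma\|x-p\|\,g'.$$
Thus $G_jp=V_j$. Since $g'\perp V_j$, we have
$$\operatorname{dist}(x,G_jx)\ge\min\{\zeta,\tfrac12\|x-p\|\}\quad\text{for all }x\in X.$$
Hence $F(G_j)=\{p\}$, the point $a_j$ is a key, and $G_j$ is demiclosed. The inequality $\mathcal H(G_jx,G_jp)\le\|x-p\|$ follows from (3.7) and (3.8) at the points $x_n$, and is immediate elsewhere.

Run on these mappings, the method receives the answers of Step 2. It therefore evaluates at $x_1,\dots,x_N$, and (2) holds. □

**Corollary 3.7.** *For each $k\ge1$ there are $c'_k,C'_k>0$ such that, for all sufficiently large $\nu$,*
$$c'_k\,\nu^{k+4}\log^{k-1}\nu\le N_k(\nu)\le C'_k\,\nu^{k+4}\log^{k-1}\nu .$$
*In particular, for one mapping the optimal worst-case residual after $N$ evaluations has order $RN^{-1/5}$.*

*Proof.* The upper bound is Theorem 3.5. For the lower bound, take $u=0$, $R=R_0$ and target residual $R_0/\nu$, and apply Theorem 3.6 with $\varepsilon=2R_0/\nu$. □

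**Corollary 3.8.** *In the setting of Theorem 3.5, suppose that $\Omega\ne\emptyset$ and that each $G_i$ is demiclosed. For $n\ge1$, run Algorithm A with $\varepsilon=1/n$ and $R=1/n,2/n,\dots$ until it outputs a point $x_n$. Then $\{x_n\}$ converges strongly to $P_\Omega u$.*

*Proof.* By Theorem 3.5, $x_n$ is defined, $\operatorname{Res}(x_n)\le1/n$ and $d(u,x_n)\le\operatorname{dist}(u,\Omega)+1/n$. By Lemma 2.2, every subsequence has a further subsequence $\{x_{n_l}\}$ that $\Delta$-converges to some $x^*$. Demiclosedness of the $G_i$ and $J_j$ gives $x^*\in\Omega$. By (2.2),
$$\limsup_ld^2(x_{n_l},x^*)+d^2(x^*,u)\le\operatorname{dist}^2(u,\Omega).$$
Hence $x^*=P_\Omega u$ and $x_{n_l}\to x^*$. □

## 4. Application and Example

### 4.1. Convex feasibility

Let $D_1,\dots,D_m\subseteq X$ be nonempty closed convex sets. The resolvent of the indicator function of $D_j$ is $P_{D_j}$. Theorems 3.5 and 3.6, the latter with $D_j=X$, give the following.

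**Theorem 4.1.** *Let $G_1,\dots,G_k$ be quasi-nonexpansive with known keys, and suppose that they have a common fixed point in $\bigcap_jD_j$ within distance $R$ of $u$. For $\nu=R/\varepsilon\ge2$, Algorithm A finds $x$ with*
$$\operatorname{dist}(x,G_ix)\le\varepsilon\quad\text{and}\quad\operatorname{dist}(x,D_j)\le\varepsilon\quad\text{for all }i,j$$
*in $O_k(\nu^{k+4}\log^{k-1}\nu)$ evaluations. No deterministic method has a bound of smaller order valid for all spaces and keys.*

### 4.2. An example with strictly pseudononspreading mappings

We now show that quasi-nonexpansiveness cannot be relaxed to demicontractivity. For $0<\theta\le1$, put
$$\delta=\frac\theta8,\qquad\gamma=\frac{\delta^4}{10},\qquad c=\frac{1+\frac32\delta^2}{1+2\delta^2},\qquad\rho_\theta=\frac{2c}{1+c}<1.$$
For example, $\rho_1=262/263$. Given a Hilbert space $E$, let
$$X=\mathbb R\times E\times\mathbb R^2,\qquad L=\tfrac12\sqrt\theta,\qquad a=(-L/\gamma,0,0).$$
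Let $\mathcal G_\theta$ be the class of mappings $G:X\to CB(X)$ that

- are $\theta$-demicontractive;
- are $\rho$-strictly pseudononspreading for every $\rho\in[\rho_\theta,1)$;
- have key $a$ and a unique fixed point, of norm $1$.

Note that the distance to the key now depends only on $\theta$.

**Theorem 4.2.** *Let $0<\theta\le1$.*

1. *Let $E=\mathbb R^n$. For every method, deterministic or randomized, and every $N$, there is a compact-valued $G\in\mathcal G_\theta$ for which the probability of reaching $\operatorname{dist}(x,Gx)\le\theta/20$ in $N$ evaluations is at most $N/(\gamma\lfloor e^{\gamma^2n/4}\rfloor)$.*
2. *Let $E$ be nonseparable. For every deterministic method there is $G\in\mathcal G_\theta$ such that no subsequence of the evaluated points converges, even weakly, to the fixed point of $G$.*

*Proof.* **Step 1: the construction.** Let $P\subseteq E$ be a nonempty set of unit vectors with $|\langle p,q\rangle|\le\gamma$ for distinct $p,q\in P$. Put $\beta=\delta^2$, $\kappa=\delta/2$ and $b=\sqrt{1+2\delta^2}$, and note that $L^2=2\delta$. Fix $p\in P$. In $\mathbb R\times E$, define
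$$\hat p=(0,p),\qquad V=[\hat p,(L,(1+\gamma)p)],\qquad U=\overline{\operatorname{conv}}\{(L,\delta q):q\in P\}.$$
The squared distance from any point of $U$ to $(L,(1+\gamma)p)$ is at most
$$(1+\gamma)^2+2(1+\gamma)\delta\gamma+\delta^2\le1+\tfrac54\delta^2.$$
The squared distance from either endpoint of $V$ to $(L,\delta p)\in U$ is at most $1+\delta^2$. Hence
$$\mathcal H^2(U,V)+\kappa^2\le1+\tfrac32\delta^2=cb^2.\tag{4.1}$$
For $z=(t,y)\in\mathbb R\times E$ and $w\in\mathbb R^2$, put
$$\tau(z)=\min\Big\{1,\ \max\Big\{\frac{\|z-\hat p\|}b,\ \frac{1-\langle y,p\rangle}{1-\beta}\Big\}\Big\},$$
$$Sz=\tau(z)U+(1-\tau(z))V,\qquad\Gamma(w)=\{v\in\mathbb R^2:\|v\|=1,\ \langle v,w\rangle\le\|w\|/2\},$$
and
$$G_p(z,w)=Sz\times\kappa\tau(z)\Gamma(w).$$
The values are closed and bounded, and they are compact when $E$ is finite-dimensional.

**Step 2: an estimate for $\tau$.** We claim that if $\tau=\tau(z)\ge\tau'=\tau(z')$, then
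$$b^2(\tau-\tau')^2\le\|z-z'\|^2+\theta\operatorname{dist}^2(z,Sz).\tag{4.2}$$
We may assume $\tau'<\tau$, so that $\tau'$ equals the inner maximum at $z'$. If $\|z-\hat p\|\ge b\tau$, then $b(\tau-\tau')\le\|z-z'\|$, as required.

Otherwise $1-\langle y,p\rangle\ge(1-\beta)\tau$, and so $(1-\beta)(\tau-\tau')\le\|z-z'\|$. Put $\mu^2=b^2-(1-\beta)^2\le4\delta^2=L^4$. Since $L\le1/2$,
$$t^2\le\|z-\hat p\|^2-(1-\langle y,p\rangle)^2\le\mu^2\tau^2\le L^2\tau^2/4.$$
Every point of $Sz$ has first coordinate at least $L\tau$. Thus $\operatorname{dist}(z,Sz)\ge L\tau/2$, and
$$\theta\operatorname{dist}^2(z,Sz)\ge L^4\tau^2\ge\mu^2(\tau-\tau')^2.$$
As $b^2=(1-\beta)^2+\mu^2$, inequality (4.2) follows.

**Step 3: $G_p\in\mathcal G_\theta$.** Every point of the unit circle is within distance $1$ of $\Gamma(w)$. Also $\|w-\sigma v\|^2\ge\|w\|^2-\sigma\|w\|+\sigma^2$ for $v\in\Gamma(w)$ and $\sigma\ge0$. Hence, for $\sigma\ge\sigma'\ge0$,
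$$\mathcal H(\sigma\Gamma(w),\sigma'\Gamma(w'))\le(\sigma-\sigma')+\sigma'=\sigma,\qquad\operatorname{dist}^2(w,\sigma\Gamma(w))\ge\tfrac34\sigma^2.\tag{4.3}$$
A fixed point of $G_p$ must therefore have $\tau(z)=0$ and $w=0$. So $F(G_p)=\{x_p\}$, where $x_p=(\hat p,0)$. Moreover
$$G_px_p=V\times\{0\}=[x_p,x_p+\gamma(x_p-a)],$$
so $a$ is a key.

Let $x=(z,w)$ and $x'=(z',w')$, with $\tau\ge\tau'$. By convexity of $U$ and $V$, the sets $Sz$ and $Sz'$ arise from $\tau'U+(1-\tau)V$ by adding $(\tau-\tau')U$ and $(\tau-\tau')V$, respectively. Together with (4.3), this gives
$$\mathcal H^2(G_px,G_px')\le(\tau-\tau')^2\mathcal H^2(U,V)+\kappa^2\tau^2.\tag{4.4}$$
For $x'=x_p$, inequalities (4.1), (4.2) and (4.4) show that $G_p$ is $\theta$-demicontractive.

For general $x'$, use $\tau^2\le\frac23(\tau^2+\tau'^2)+(\tau-\tau')^2$ in (4.4). By (4.1)–(4.3) and $c\ge8/9$,
$$\begin{aligned}\mathcal H^2(G_px,G_px')&\le cb^2(\tau-\tau')^2+\tfrac89\big[\operatorname{dist}^2(w,\kappa\tau\Gamma(w))+\operatorname{dist}^2(w',\kappa\tau'\Gamma(w'))\big]\\&\le c\big[\|x-x'\|^2+\operatorname{dist}^2(x,G_px)+\operatorname{dist}^2(x',G_px')\big].\end{aligned}$$
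Since $(2-\rho)c\le\rho$ for $\rho\ge\rho_\theta$, we conclude that $G_p\in\mathcal G_\theta$.

**Step 4: the fixed point is hidden.** Outside the set
$$O_p=\{(t,y,w):\|(t,y)-\hat p\|<b,\ \langle y,p\rangle>\beta\}$$
we have $\tau=1$. There $G_p$ coincides with the mapping $G_*(z,w)=U\times\kappa\Gamma(w)$, which does not depend on $p$. By (4.3),
$$\operatorname{dist}(x,G_*x)\ge\sqrt3\,\theta/32>\theta/20\quad\text{for all }x.$$
Suppose that $(t,y,w)$ lies in $l\ge1$ different sets $O_p$. Then $\|y\|^2\le(1+b)^2\le5$. Pairing $y$ with the sum of the corresponding vectors $p$ gives $l^2\beta^2\le5(l+l^2\gamma)$. Since $\beta^2=10\gamma$, we get $l\le1/\gamma$.

For (1), draw $\lfloor e^{\gamma^2n/4}\rfloor$ vectors independently and uniformly from $\{\pm n^{-1/2}\}^n$. By Hoeffding's inequality [5], a given pair violates $|\langle p,q\rangle|\le\gamma$ with probability at most $2e^{-\gamma^2n/2}$. The union bound shows that an admissible $P$ of this size exists.

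Fix the random choices of the method and answer by $G_*$. The first $N$ points meet at most $N/\gamma$ of the sets $O_p$. For every other $p$, the run on $G_p$ is the same and does not reach residual $\theta/20$. Averaging over the random choices and over $p\in P$ proves (1).

For (2), let $P$ be an uncountable orthonormal set and again answer by $G_*$. The method produces countably many points, so all of them are orthogonal to $x_p$ for some $p\in P$. None of them lies in $O_p$, and hence the run on $G_p$ is the same. All its weak cluster points are orthogonal to the unit vector $x_p$. □

**Remark 4.3.** Replace $\Gamma(w)$ by a single unit vector $v(w)$ with $\langle v(w),w\rangle\le0$. The residual bound in (4.3) still holds, as does (4.4) for $x'=x_p$. Thus both conclusions of Theorem 4.2 also hold for the class of *convex-valued* $\theta$-demicontractive mappings with key $a$ and a unique fixed point of norm $1$. In both versions the mappings are demiclosed, because $\operatorname{dist}(x_n,G_px_n)\to0$ forces $\tau(z_n)\to0$ and then $x_n\to x_p$.

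### 4.3. Conclusion

For quasi-nonexpansive mappings, gates at the fixed points are enough to reach any prescribed residual in every Hadamard space. The worst-case deterministic cost has order $(R/\varepsilon)^5$ for one mapping, and each further mapping with its own key multiplies this order by $(R/\varepsilon)\log(R/\varepsilon)$. Any positive demicontractive constant destroys all dimension-free bounds.

Theorem 3.6 uses discontinuous mappings and keys that recede as $\varepsilon\to0$. We have not determined the optimal order for randomized methods, for nonexpansive mappings, or for keys within distance $O(R)$ of $u$. We also leave open whether the conclusions of Theorem 4.2 hold for $\rho$-strictly pseudononspreading mappings with $0<\rho<262/263$.
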